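# Sharp finite-sample guarantees for regression adjustment in covariate-adaptive randomized experiments with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment with missing indicators is asymptotically normal under covariate-adaptive randomization, and its asymptotic variance $\sigma^2$ is the smallest among the usual ways of processing missing covariates. This limit does not control the error at a given sample size and confidence level. We modify the tyranny-of-the-minority estimator so that it has a sub-Gaussian error bound governed by the same $\sigma^2$. The bound holds for every stratum-based design, needs only two moments of the outcomes, and places no condition on the distribution of the covariates or of their missingness. Under the conditions of the existing theory, the modified estimator equals the original one with probability tending to one. We also determine the best possible constant. Over all laws with $\sigma\le\bar\sigma$, the minimax error at confidence $1-\delta$ under equal allocation is $\{1+o(1)\}\bar\sigma\{(1+\sqrt2)\log(1/\delta)/n\}^{1/2}$ in the high-confidence regime. Thus the Gaussian constant $2$ is unattainable. We give the exact constant for every allocation ratio.

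## 1 Introduction

Clinical trials commonly balance prognostic factors by biased coins, permuted blocks or minimization (Efron, 1971; Zelen, 1974; Pocock and Simon, 1975). Further covariates are then adjusted for by regression. Model-free inference under these designs was developed by Bugni et al. (2018) and Ma et al. (2022), among others.

Baseline covariates are often incomplete. Zhao and Ding (2024) compared missingness processing methods in a finite population. Fu, Ma and Liu (2025), hereafter FML, treated covariate-adaptive randomization. Their main theorems concern tyranny-of-the-minority (ToM) regression (Lin, 2013; Lu and Liu, 2022). They show that it is asymptotically normal with a consistently estimable variance, and that this variance is smallest for the stratum-specific missing indicator method.

These theorems fix the distribution and the confidence level while the sample size grows. They do not describe a trial with heavy-tailed outcomes, or one in which a missingness pattern is shared by a handful of patients. The gap is real: with probability $\delta$, the error of ToM regression can be of order $\sigma/\sqrt{n\delta}$, whereas the normal approximation suggests $\sigma\{2\log(1/\delta)/n\}^{1/2}$.

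Recent work has refined the theory in other respects. Gu et al. (2025) allow $o(n)$ covariates under covariate-adaptive randomization. Their results are asymptotic and assume bounded covariates, bounded conditional fourth moments and well-conditioned Gram matrices. Kelley and Wager (2026) study higher-order asymptotics. Song (2025) and Freidling (2026) use concentration inequalities for finite-population effects, and Mou et al. (2022) give non-asymptotic mean squared error bounds for treatment effect functionals with independent observations. For a single mean, Catoni (2012) attained the Gaussian constant $2$ given only a variance bound, and Lee and Valiant (2021) removed the need for that bound. To our knowledge, no counterpart is available for covariate adjustment, even under simple randomization. The difficulty is that the optimal coefficient need not be estimable when the covariate distribution is unrestricted.

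We strengthen the main theorems of FML in three ways.

1. We obtain a finite-sample sub-Gaussian bound in terms of their asymptotic variance, with no moment or rank condition on the covariates (Theorem 1).
2. We show that the same estimator retains their asymptotic conclusions (Theorem 2).
3. We prove a matching lower bound (Theorem 3 and Corollary 1). If $w\le1/2$ is the target proportion of the smaller arm, the optimal replacement for the constant $2$ is

$$
\chi(w)=\frac{1}{2\sqrt{1-w}\,\big(1-\sqrt{1-w}\big)} . \tag{1}
$$

For example, $\chi(1/2)=1+\sqrt2$ and $\chi(1/3)\approx3.34$. One rarely missing covariate is enough to force this constant.

Several of our tools are classical. Estimation through pairwise tests is due to Le Cam (1973) and Birgé (2006), and was developed for linear functionals by Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Products of quadratic factors appear in Catoni (2012), and a related two-distribution inequality is in Nishiyama (2020). Intersecting intervals to adapt to an unknown scale follows Lepski (1990) and Devroye et al. (2016). The new ingredients are a sharp test that accounts for the unknown coefficient (Lemma 1) and a uniform bound for it whose cost does not depend on $n$ (Lemma 4).

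Section 2 sets out the framework, and Section 3 describes the missingness processing methods. Section 4 presents the estimator and its properties. Section 5 gives lower bounds, and Section 6 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Framework and notation

Unit $i=1,\ldots,n$ has a stratum label $B_i\in\{1,\ldots,K\}$, covariates $X_i\in\mathbb R^p$, a treatment indicator $A_i$ and potential outcomes $Y_i(1),Y_i(0)$. We observe $Y_i=Y_i(A_i)$. The potential missing indicators are $M_i(1),M_i(0)\in\{0,1\}^p$, and $X_{ij}$ is unobserved when $M_{ij}(A_i)=1$. Write $W_i=(Y_i(1),Y_i(0),X_i,B_i,M_i(1),M_i(0))$, and use the superscript $(n)$ for the whole sample. The estimand is $\tau=E\{Y_i(1)-Y_i(0)\}$.

**Assumption 1.** The $W_i$ are i.i.d., and $E\{Y_i(a)^2\}<\infty$ for $a=0,1$.

**Assumption 2.** $W^{(n)}$ and $A^{(n)}$ are independent given $B^{(n)}$.

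**Assumption 3.** $M_i(1)=M_i(0)=M_i$.

These are a subset of the assumptions of FML. We have dropped their conditions on the covariates and on the imbalance. The law of $W_i$ and the numbers $p$ and $K$ may depend on $n$. By a *design* we mean a conditional law of $A^{(n)}$ given $B^{(n)}$.

**Notation.** Let $\pi\in(0,1)$ be the target treated proportion and $\pi_*=\min(\pi,1-\pi)$. Stratum $k$ has $n_{[k]}$ units, of which $n_{[k]1}$ are treated. Put $\pi_{n[k]}=n_{[k]1}/n_{[k]}$, $D_{n[k]}=n_{[k]1}-\pi n_{[k]}$ and $n_1=\sum_kn_{[k]1}$.

Fix a tolerance $\eta\in[0,\pi_*/2]$, where $\eta=0$ is allowed. Let $q_{[k]}$ be the point of $[\pi-\eta,\pi+\eta]$ nearest to $\pi_{n[k]}$. We measure the realized imbalance by

$$
I_n=\sum_{k}n_{[k]}\,\mathrm{kl}(\pi_{n[k]},q_{[k]})\le\sum_k\frac{D_{n[k]}^2}{\pi(1-\pi)n_{[k]}} . \tag{2}
$$

Here $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws, and the sums run over nonempty strata. Finally, set

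$$
q_i=q_{[B_i]},\qquad Z_i=\frac{A_i}{q_i}-\frac{1-A_i}{1-q_i},\qquad \nu=\frac{\pi_*}{\pi_*-\eta}.
$$

## 3 Missingness processing

We consider the three methods studied by FML. Each produces a fully observed vector $U_{i,\dagger}$.

- Complete covariate analysis ($\dagger=\mathrm{ccov}$) keeps the covariates that are known to be always observed.
- Single imputation ($\dagger=\mathrm{imp}$) replaces a missing $X_{ij}$ by a fixed constant $c_j$.
- The missing indicator method, or MIM ($\dagger=\mathrm{mim}$), appends $M_i$ to the imputed vector. Its linear span does not depend on the $c_j$, so here they may also be computed from the data.

For stratum-common adjustment, let $x_i\in\mathbb R^d$ consist of the $K$ stratum indicators and $U_{i,\dagger}$. For stratum-specific adjustment, let it consist of the indicators and their products with $U_{i,\dagger}$. Under MIM, $d\le K+2p$ and $d\le K(1+2p)$, respectively. Define

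$$
\sigma^2=\min_\beta E\left[\frac{\{Y_i(1)-\tau-x_i^\top\beta\}^2}{\pi}+\frac{\{Y_i(0)-x_i^\top\beta\}^2}{1-\pi}\right]. \tag{3}
$$

The minimum is attained, because the square-integrable variables $x_i^\top\beta$ form a finite-dimensional space. Let $\beta_*$ be a minimizer and put $r_i(a)=Y_i(a)-a\tau-x_i^\top\beta_*$. We write $\sigma_\dagger^2$ and $\sigma^2_{\dagger,\mathrm{ss}}$ for the two versions of (3), and $\sigma_{\mathrm L}^2$ when only the stratum indicators are used.

**Proposition 1.** *Under Assumptions 1 and 3,*

$$
\sigma^2_{\mathrm{mim}}\le\sigma^2_{\mathrm{imp}}\le\sigma^2_{\mathrm{ccov}}\le\sigma^2_{\mathrm L}.
$$

*The stratum-specific variances are ordered in the same way, and $\sigma^2_{\dagger,\mathrm{ss}}\le\sigma^2_\dagger$. If $E(x_ix_i^\top)$ is finite and positive definite, these quantities equal the asymptotic variances of FML that carry the same names.*

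From now on we fix one choice of $x_i$ and drop the subscripts.

## 4 Regression adjustment

### 4.1 Guarded ToM regression

Let $\hat\tau_{\mathrm T}$ be the ToM estimator of FML for the chosen regressors. It comes from least squares with weights $A_i/\pi^2+(1-A_i)/(1-\pi)^2$, with a separate treatment effect in each stratum. Any convention may be used when the fit is singular. We construct an interval of acceptable estimates, and move $\hat\tau_{\mathrm T}$ only if it falls outside.

Fix $\delta\in(0,1)$. With a constant $C_0\ge1$ given by Theorem 1, put

$$
t=\log(1/\delta)+2\lceil I_n\rceil,\qquad s=t+C_0\,d\log(d+t+2),
$$

$$
\chi=\chi(\pi_*-\eta),\qquad R=\Big(\frac{\chi s}{n-\chi s}\Big)^{1/2}.
$$

If $n\le\chi s$, we report $\hat\tau_{\mathrm T}$ and read the bounds below as infinite. Otherwise define

$$
\rho=\sqrt{1-\pi_*+\eta},\quad m=\sqrt{2\rho(1-\rho)}=\chi^{-1/2},\quad \varepsilon=\frac{s}{nm},\quad m_0=m-\varepsilon,\quad \kappa_0=\frac{1-\rho}{1+\rho},
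$$

$$
\kappa(v)=\begin{cases}1-v^2,& v^2\le1/2,\\ \max\{1/(4v^2),\kappa_0\},& v^2>1/2.\end{cases}
$$

Let $\mathcal S=\{(x_i^\top\gamma)_{i\le n}:\gamma\in\mathbb R^d\}$ and $\mathcal H=\{h\in\mathcal S:\sum_i\min(h_i^2,1)\le33s\}$.

A *candidate* is a triple $(\mu,\beta,\varsigma)$ of trial values for the effect, the coefficient and the standard deviation, with $\varsigma>0$. Its weighted residuals and its scale are

$$
e_i=Z_i(Y_i-A_i\mu-x_i^\top\beta),\qquad \Lambda=\sqrt{2s/n}\,/\varsigma .
$$

We call the candidate *plausible* if

$$
\sum_{i=1}^n\min(\Lambda^2e_i^2,1)\le5s \tag{4}
$$

and, for both signs, every $\lambda\in[0,\Lambda]$ and every $h\in\mathcal H$,

$$
\prod_{i=1}^n\min\big\{(m_0\pm\lambda e_i)^2+\kappa(m+Z_ih_i),\ \kappa_0^{-1}\big\}\le \exp(s)\,(1-m^2+m_0^2+\lambda^2\varsigma^2)^n . \tag{5}
$$

The function $\kappa$ serves two purposes. At the true parameter, the factors in (5) are small on average for every $h$. For two candidates whose effects are far apart, some $h$ makes their factors multiply to at least one for every unit, so the two cannot both be plausible.

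The *guarded ToM estimator* $\hat\tau_{\mathrm G}$ is the point nearest to $\hat\tau_{\mathrm T}$ in

$$
J=\bigcap_{(\mu,\beta,\varsigma)\text{ plausible}}\big[\mu-\sqrt2R\varsigma,\ \mu+\sqrt2R\varsigma\big].
$$

It requires no knowledge of $\sigma$. If a positive bound $\bar\sigma\ge\sigma$ is available, put $\bar\varsigma=\sqrt\nu\,\bar\sigma$, and let $\hat\tau_{\mathrm G}(\bar\sigma)$ be the point nearest to $\hat\tau_{\mathrm T}$ in

$$
J(\bar\sigma)=\bigcap_{(\mu,\beta,\bar\varsigma)\text{ plausible}}\big[\mu-R\bar\varsigma,\ \mu+R\bar\varsigma\big].
$$

An intersection over no candidates is $\mathbb R$. Lemma 2 shows that neither set is ever empty. Given $A^{(n)}$ and $B^{(n)}$, all these conditions are semialgebraic, so both estimators are measurable.

### 4.2 Finite-sample guarantee

**Theorem 1.** *There is a constant $C_0$, depending only on $\pi$, such that the following holds under Assumptions 1–3 for all $n,p,K,\delta,\eta$ and every design.*

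*(i) With probability at least $1-\delta$,*

$$
|\hat\tau_{\mathrm G}-\tau|\le\sigma\Big(\frac{2\nu\chi s}{n-\chi s}\Big)^{1/2}.
$$

*(ii) If $\sigma\le\bar\sigma$, then with probability at least $1-\delta$,*

$$
|\hat\tau_{\mathrm G}(\bar\sigma)-\tau|\le\bar\sigma\Big(\frac{\nu\chi s}{n-\chi s}\Big)^{1/2}.
$$

The outcomes and covariates enter these bounds only through $\sigma$ and $d$. The unadjusted variance may be arbitrarily larger than $\sigma^2$. The covariates may be collinear or have no finite moments, and missingness may be arbitrarily rare or depend on unobserved values. By Proposition 1, stratum-specific MIM has the smallest leading factor, and the term $d\log(d+t+2)$ bounds the cost of its larger dimension.

The design enters only through the observed statistic $I_n$. Part (ii) therefore gives a confidence interval with finite-sample coverage under any design, including minimization.

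**Remark 1.** Under stratified permuted blocks of bounded size, (2) gives $I_n\le CK$ with $\eta=0$. Part (i) then becomes

$$
|\hat\tau_{\mathrm G}-\tau|\le C\sigma\Big\{\frac{\log(1/\delta)+d\log(2d)}{n}\Big\}^{1/2}
$$

whenever the ratio in braces is small enough. The constants depend only on $\pi$ and the block size.

**Remark 2.** Fisher's, Lin's and ToM regressions satisfy no such bound, as a standard example for the sample mean shows (Catoni, 2012). Take one stratum, $n_1=\pi n$ and constant covariates, so that all three reduce to the difference in means. Let $Y_i(0)=0$, and let $Y_i(1)$ equal $\pm y$ with probability $\delta/n_1$ each and $0$ otherwise, where $\delta\le1/4$. Then $\tau=0$ and $\sigma^2=2\delta y^2/(\pi n_1)$. With probability at least $2\delta(1-2\delta)\ge\delta$, exactly one treated outcome is nonzero. The error is then $y/n_1=\sigma/\sqrt{2n\delta}$.

**Remark 3.** The proof uses only that $x_i$ is a fixed function of the baseline data that includes the stratum indicators. Theorem 1 thus also covers the missing pattern method, with no lower limit on the size of a pattern.

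### 4.3 Asymptotic properties

We now restore the remaining conditions of FML.

**Assumption 4.** The law of $W_i$ is fixed, $E(x_ix_i^\top)$ is finite and positive definite, $\sigma>0$, and $D_{n[k]}=O_p(\sqrt n)$ for every $k$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $\eta\to0$ and $\log(1/\delta)=o(n)$. Then $P(\hat\tau_{\mathrm G}=\hat\tau_{\mathrm T})\to1$. In particular,*

$$
\sqrt n(\hat\tau_{\mathrm G}-\tau)\xrightarrow{d}N(0,\sigma^2),
$$

*and the plug-in variance estimator of FML remains valid. The same holds for $\hat\tau_{\mathrm G}(\bar\sigma)$ with any fixed $\bar\sigma$.*

Theorem 2 allows $\delta$ to be fixed. Together with Proposition 1, it recovers the normal limit, the variance estimation and the efficiency ordering of FML. The protection in Theorem 1 therefore has no first-order asymptotic cost.

## 5 Optimality

In this section $x_i$ is either version of the MIM regressor, with $p\ge1$. Fix the stratum probabilities and a design, and let Assumption 2 hold. Let $\mathcal P(\bar\sigma)$ be the set of laws with these stratum probabilities that satisfy Assumptions 1 and 3 and have $\sigma\le\bar\sigma$. Write $L_n=\log(1/\delta_n)$.

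**Theorem 3.** *Let $\hat\tau$ be any estimator, possibly depending on $\bar\sigma$, $\delta_n$ and the design.*

*(i) Suppose that $L_n\to\infty$, $L_n=o(n)$ and $n_1/n\xrightarrow{P}\pi$. For each $\epsilon\in(0,1)$ and all $n$ beyond a threshold that does not depend on $\hat\tau$,*

$$
\sup_{P\in\mathcal P(\bar\sigma)}P\Big[|\hat\tau-\tau|\ge\bar\sigma\{(1-\epsilon)\chi(\pi_*)L_n/n\}^{1/2}\Big]>\delta_n .
$$

*(ii) For every design and every $p\le n$,*

$$
\sup_{P\in\mathcal P(\bar\sigma)}P\big[|\hat\tau-\tau|\ge\bar\sigma\{p/(2n)\}^{1/2}\big]\ge1/4 .
$$

Part (ii) shows that a dimension term in Theorem 1 is necessary. For fixed $K$, the term in Remark 1 is optimal up to its logarithm.

Part (i) identifies the leading constant. Let $R_n^*$ be the infimum of all $z$ for which some estimator satisfies $\sup_{P\in\mathcal P(\bar\sigma)}P(|\hat\tau-\tau|>z)\le\delta_n$.

**Corollary 1.** *Suppose that $d\log(2d)=o(L_n)$ and $L_n=o(n)$. Suppose also that $P(I_n>j_n)\le\delta_n/2$ for some $\eta\to0$ and some $j_n=o(L_n)$. Then*

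$$
R_n^*=\{1+o(1)\}\,\bar\sigma\,\Big\{\frac{\chi(\pi_*)\log(1/\delta_n)}{n}\Big\}^{1/2},
$$

*and $\hat\tau_{\mathrm G}(\bar\sigma)$ with $\delta=\delta_n/2$ attains this radius.*

The condition on the design holds in each of the following cases.

- Under permuted blocks of bounded size it always holds, by Remark 1.
- Under simple randomization with stratum probabilities bounded below, it holds with $\eta=(L_n/n)^{1/4}$, by Hoeffding's inequality.
- For any design with $D_{n[k]}=O_p(\sqrt n)$ and fixed stratum probabilities, $\eta=n^{-1/4}$ gives $P(I_n>0)\to0$. The condition then holds if $\delta_n\to0$ slowly enough.

Since $\chi(\pi_*)\ge1+\sqrt2>2$, no estimator attains the Gaussian tail uniformly. If the optimal adjustment were known, Catoni's estimator applied to the adjusted inverse-probability-weighted outcomes would attain the constant $2$ under simple randomization. Not knowing the coefficient is thus free in the central limit theorem, but has an exact positive cost at high confidence. In the least favorable laws, the treatment effect is concentrated among the few patients with a missing covariate, and only the smaller arm carries information about it.

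## 6 Discussions

The variances derived by FML govern the error at finite sample sizes and high confidence levels, once the ToM estimate is restricted to a suitable interval. Given a variance bound, the resulting constant is exactly optimal.

Three questions remain. First, without a variance bound, our results place the optimal constant between $\chi(\pi_*)$ and $2\chi(\pi_*)$ but do not determine it. Second, we do not know whether the logarithm in the dimension term is needed. Third, the construction is theoretical. We have not optimized $C_0$, checking (5) is a nonconvex problem, and we make no claim about numerical performance in small trials. An efficient algorithm with the same guarantee would be valuable.

---

# Supplementary Material

## A Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $\pi$ and may change from line to line. It does not depend on $C_0$. We repeatedly use

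$$
m^2\le\sqrt2-1,\qquad \pi_*/8\le\kappa_0<1/5,\qquad 1\le|Z_i|\le2/\pi_*,\qquad K\le d,\qquad s\ge1 .
$$

When $n>\chi s$, we also have

$$
0<m_0<m,\qquad n\varepsilon^2=\chi s^2/n<s,\qquad m_0^2-m^2=-2s/n+\varepsilon^2 .
$$

Hence the logarithm of the right side of (5) is at most

$$
-s+n\varepsilon^2+n\lambda^2\varsigma^2 . \tag{A.1}
$$

Since $Z_iA_i=1+(1-q_i)Z_i$, the residuals of two candidates satisfy

$$
e_i'-e_i=(\mu-\mu')+Z_ig_i,\qquad g_i=(1-q_i)(\mu-\mu')+x_i^\top(\beta-\beta'). \tag{A.2}
$$

Here $g\in\mathcal S$, because $q_i$ is constant within strata.

### A.1 Useful lemmas

**Lemma 1.** *(i) If $v=(u+u')/2$, then*

$$
\min\{u^2+\kappa(v),\kappa_0^{-1}\}\cdot\min\{u'^2+\kappa(v),\kappa_0^{-1}\}\ge1 .
$$

*(ii) Let $v$ be a two-point random variable with mean $m$, each point having probability at least $1-\rho^2$. Then $E\kappa(v)\le1-m^2$.*

*Proof.* (i) Each factor is at least $\kappa_0$, so the claim holds if either factor equals $\kappa_0^{-1}$. Otherwise put $y=(u-u')/2$ and use the identity

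$$
(u^2+k)(u'^2+k)=(y^2+k-v^2)^2+4kv^2,\qquad k=\kappa(v).
$$

If $v^2\le1/2$, then $k=1-v^2\ge v^2$, and the right side is at least $(k+v^2)^2=1$. If $v^2>1/2$, then $4kv^2\ge1$.

(ii) Put $F=1-\kappa\ge0$. We show that $EF(v)\ge m^2$. If $\kappa=\kappa_0$ at one of the two points, then

$$
EF(v)\ge(1-\rho^2)(1-\kappa_0)=2\rho(1-\rho)=m^2 .
$$

Suppose that this does not happen. If both points have $v^2\le1/2$, then $EF(v)=Ev^2\ge m^2$. If both have $v^2>1/2$, then $EF(v)\ge1/2\ge m^2$.

In the remaining case, exactly one point $v_1$ has $v_1^2>1/2$. Let $w\ge1-\rho^2$ be its probability, and put $\psi=|v_1|-1/(2|v_1|)>0$. Then $F(v_1)=v_1^2-\psi^2$, so

$$
EF(v)-m^2=\operatorname{var}(v)-w\psi^2=w\Big\{\frac{(v_1-m)^2}{1-w}-\psi^2\Big\}\ge w\Big\{\frac{(|v_1|-m)^2}{\rho^2}-\psi^2\Big\}.
$$

This is nonnegative, because the arithmetic–geometric mean inequality gives

$$
|v_1|-\rho\psi=(1-\rho)|v_1|+\frac{\rho}{2|v_1|}\ge\sqrt{2\rho(1-\rho)}=m.\qquad\square
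$$

**Lemma 2.** *Any two plausible candidates satisfy $|\mu-\mu'|\le R\{2(\varsigma^2+\varsigma'^2)\}^{1/2}$. Consequently, $J$ and $J(\bar\sigma)$ are nonempty closed intervals.*

*Proof.* Suppose that $\Delta=\mu-\mu'$ exceeds the bound, and put $\lambda=2\varepsilon/\Delta$. Since $\varepsilon^2/R^2=s/n-\varepsilon^2$,

$$
n\lambda^2(\varsigma^2+\varsigma'^2)<2s-2n\varepsilon^2 . \tag{A.3}
$$

In particular, $\lambda$ is smaller than the scale $\Lambda$ of either candidate.

Let $h=\lambda g/2$, with $g$ as in (A.2). Then $Z_ih_i=\lambda(e_i'-e_i)/2-\varepsilon$. By (4),

$$
\sum_i\min(h_i^2,1)\le3(5s+5s+n\varepsilon^2)\le33s,
$$

so $h\in\mathcal H$. The numbers $m_0-\lambda e_i$ and $m_0+\lambda e_i'$ have average $m+Z_ih_i$.

Apply (5) with the minus sign to the first candidate and with the plus sign to the second, and multiply. Lemma 1(i) and (A.1) give

$$
0\le-2s+2n\varepsilon^2+n\lambda^2(\varsigma^2+\varsigma'^2),
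$$

which contradicts (A.3).

It follows that the compact intervals defining $J$ intersect pairwise, as do those defining $J(\bar\sigma)$. Any such family of intervals has a common point. $\square$

Plausibility does not depend on the order of the units. By Assumptions 1 and 2, given $(A^{(n)},B^{(n)})$, the $W_i$ are independent and are identically distributed within strata (compare Bugni et al., 2018). We may therefore permute the assignments uniformly at random within each stratum without changing the probability in Lemma 4. We do so in Lemmas 3 and 4.

Let $\mathcal F$ be generated by $x^{(n)}$ and the counts $n_{[k]1}$. Note that $B^{(n)}$, the $q_i$ and $I_n$ are $\mathcal F$-measurable. Given $\mathcal F$, the assignment is uniform over vectors with these counts and is independent of the potential outcomes. The pairs $(Y_i(1),Y_i(0))$ are then independent, with their conditional laws given $x_i$.

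**Lemma 3.** *Let $\phi_i(a,y)$ be $\mathcal F$-measurable functions with values in $[\kappa_0,\kappa_0^{-1}]$, and put $\bar\phi_i(a)=E\{\phi_i(a,Y_i(a))\mid\mathcal F\}$. Then*

$$
E\Big\{\prod_i\phi_i(A_i,Y_i)\,\Big|\,\mathcal F\Big\}\le C^K\exp(I_n)\prod_i\{q_i\bar\phi_i(1)+(1-q_i)\bar\phi_i(0)\}.
$$

*Proof.* The expectation factorizes over strata. Consider a stratum with $N\ge1$ units, of which $N_1$ are treated, and write $q=q_{[k]}$. A uniform assignment has the law of independent Bernoulli$(q)$ variables conditioned to have sum $N_1$. The factor for this stratum therefore equals

$$
\prod_i\{q\bar\phi_i(1)+(1-q)\bar\phi_i(0)\}\cdot\frac{P'(\sum_iA_i=N_1)}{P\{\mathrm{Bin}(N,q)=N_1\}}.
$$

Under $P'$, the $A_i$ are independent with success probabilities $q\bar\phi_i(1)/\{q\bar\phi_i(1)+(1-q)\bar\phi_i(0)\}$.

These probabilities lie in $[1/C,1-1/C]$. The characteristic function of the sum at $\theta$ thus has modulus at most $\exp\{-N\sin^2(\theta/2)/C\}$. By Fourier inversion, the numerator is at most $CN^{-1/2}$.

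By Stirling's formula, the denominator is at least $C^{-1}N^{-1/2}\exp\{-N\,\mathrm{kl}(N_1/N,q)\}$. The powers of $N$ cancel, and the claim follows. $\square$

**Lemma 4.** *Fix nonrandom numbers $j\ge0$, $s\in[1,n/\chi)$ and $\varsigma>0$ with $\varsigma^2\ge\nu\sigma^2$, and define plausibility with this $s$. Then*

$$
P\{(\tau,\beta_*,\varsigma)\text{ is not plausible},\ I_n\le j\}\le(Cds)^{Cd}\exp(j-s).
$$

*Proof.* For this candidate, $e_i=Z_ir_i(A_i)$. Put

$$
z_i=\Lambda e_i,\qquad \omega(x)=\nu E\Big\{\frac{r_i(1)^2}{\pi}+\frac{r_i(0)^2}{1-\pi}\,\Big|\,x_i=x\Big\}.
$$

Then $\Lambda^2E\omega(x_i)\le2s/n$. Average the conditional moments of $e_i$ over the two arms with weights $q_i$ and $1-q_i$. The first moment is $E\{r_i(1)-r_i(0)\mid x_i\}$, which has expectation zero. The second moment is at most $\omega(x_i)$.

*Step 1: condition (4).* Apply Lemma 3 to $\exp\{\min(z_i^2,1)\}$, which lies in $[1,3]$ and is at most $1+2z_i^2$. Since the $x_i$ are i.i.d.,

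$$
E\Big[1\{I_n\le j\}\exp\Big\{\sum_i\min(z_i^2,1)\Big\}\Big]\le C^K\exp(j)(1+4s/n)^n .
$$

By Markov's inequality, the probability that (4) fails and $I_n\le j$ is at most $C^K\exp(j-s)$.

*Step 2: a Lipschitz upper bound.* Fix a sign in (5) and write $\lambda=\ell\Lambda$ with $\ell\in[0,1]$. For scalar $y$, define

$$
G_i(\ell,y)=\log\min\{(m_0\pm\ell z_i)^2+z_i^2/s+\kappa(m+Z_iy),\ \kappa_0^{-1}\},
$$

$$
\Theta(\ell)=n\log(1-m^2+m_0^2+2s\ell^2/n).
$$

If (5) fails, then $\sum_iG_i(\ell,h_i)-\Theta(\ell)>s$ for some $\ell$ and some $h\in\mathcal H$.

Because $2|uz|\le\sqrt s\,(u^2+z^2/s)$, the function $G_i$ is $\sqrt s$-Lipschitz in $\ell$. It is $C$-Lipschitz in $y$. It is constant in $y$ on $\{|y|\ge C_1\}$, for an integer $C_1$ depending only on $\pi$. The function $\Theta$ is $8s$-Lipschitz.

*Step 3: a finite set of test points.* Let $\mathcal H_T=\{h\in\mathcal H:\max_i|h_i|\le T\}$. Our bounds will not depend on $T$, so it suffices to treat $\mathcal H_T$ and let $T\uparrow\infty$.

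The set $\mathcal H_T$ is compact and spans $\mathcal S$. Put $d'=\dim\mathcal S\le d$. As in Auerbach's lemma, choose $h^1,\ldots,h^{d'}\in\mathcal H_T$ to maximize the absolute determinant in $\mathcal S$. By Cramer's rule, each element of $\mathcal H_T$ has the form $h(\alpha)=\sum_l\alpha_lh^l$ with $\alpha\in[-1,1]^{d'}$. The envelope $H_i=\sum_l|h_i^l|$ satisfies

$$
\sum_i\min(H_i^2,1)\le d\sum_l\sum_i\min\{(h_i^l)^2,1\}\le33d^2s . \tag{A.4}
$$

Put $c_0=\pi_*/40$ and $N=\lceil d^2s^2\rceil$. Cut the cube by the following hyperplanes, where $k$ ranges over the integers:

- $\alpha_l=k/N$, for each $l$ and $|k|\le N$;
- $h_i(\alpha)=k/N$, for each $i$ with $H_i>c_0$ and $|k|\le C_1N$.

By (A.4), there are at most $Cd^4s^3$ hyperplanes. They divide the cube into convex polytopes. The set $\mathcal V$ of all their vertices is $\mathcal F$-measurable and has at most $(Cd^4s^3)^d$ elements. A *cell* is the product of one of these polytopes with an interval $[k/N,(k+1)/N]\subset[0,1]$ for $\ell$.

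We claim that, when (4) holds,

$$
\sup_{\ell,\alpha}\Big\{\sum_iG_i(\ell,h_i(\alpha))-\Theta(\ell)\Big\}\le C+\max_{\ell\in\{0,1/N,\ldots,1\},\ \alpha\in\mathcal V}\Big\{\sum_iG_i(\ell,h_i(\alpha))-\Theta(\ell)\Big\}. \tag{A.5}
$$

Call unit $i$ *heavy* if $H_i>c_0$ or $|z_i|>c_0$, and *light* otherwise. By (4) and (A.4), there are at most $Cd^2s$ heavy units. Within a cell, each $h_i(\alpha)$ either varies by at most $1/N$ or stays in $\{|y|\ge C_1\}$. The sum over heavy units therefore varies by at most $Cd^2s^{3/2}/N\le C$ within a cell. The variation of $\Theta$ is also at most $C$.

For a light unit, $|m+Z_ih_i(\alpha)|\le m+1/20<1/\sqrt2$ throughout the cube, and the truncation at $\kappa_0^{-1}$ is inactive. Thus

$$
G_i=\log\{(m_0\pm\ell z_i)^2+z_i^2/s+1-(m+Z_ih_i)^2\}.
$$

As a function of $(\ell z_i,h_i)$, this has second derivatives bounded by $C$.

Write a point of a cell as a convex combination of the vertices of that cell, and expand about the point. The linear terms cancel. Hence the sum over light units at the point exceeds its weighted average over the vertices by at most

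$$
CN^{-2}\sum_{i\text{ light}}(z_i^2+H_i^2)\le CN^{-2}d^2s\le C .
$$

Combining the heavy and light units proves (A.5).

*Step 4: the union bound.* Fix a grid value $\ell$ and a vertex $\alpha\in\mathcal V$. If $A_i$ is Bernoulli$(q_i)$, then $m+Z_ih_i(\alpha)$ has mean $m$, and $\min(q_i,1-q_i)\ge1-\rho^2$. Lemmas 1(ii) and 3 give

$$
E\Big[\exp\Big\{\sum_iG_i(\ell,h_i(\alpha))\Big\}\,\Big|\,\mathcal F\Big]\le C^K\exp(I_n)\prod_i\Psi_\ell(x_i),
$$

where

$$
\Psi_\ell(x)=1-m^2+m_0^2\pm2m_0\ell\Lambda E\{r_i(1)-r_i(0)\mid x_i=x\}+(\ell^2+1/s)\Lambda^2\omega(x).
$$

This nonnegative function depends neither on $\alpha$ nor on the counts. By independence of the $x_i$,

$$
E\prod_i\Psi_\ell(x_i)\le(1-m^2+m_0^2+2s\ell^2/n+2/n)^n\le\exp\{\Theta(\ell)+4\}.
$$

Sum over $\alpha\in\mathcal V$ conditionally on $\mathcal F$, then take expectations and sum over $\ell$. By (A.5) and Markov's inequality, the probability that (4) holds, $I_n\le j$ and (5) fails for the chosen sign is at most

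$$
C(N+1)(Cd^4s^3)^dC^K\exp(j-s).
$$

Adding the bounds for the two signs and the bound from Step 1 completes the proof. $\square$

### A.2 Proof of Proposition 1

The inequalities hold because the spans of the regressors are nested.

For the last statement, first minimize (3) over the stratum intercepts, using

$$
\min_c\{(u-c)^2/\pi+(u'-c)^2/(1-\pi)\}=(u-u')^2 .
$$

With slope $\gamma$, what remains is

$$
\frac{E\operatorname{var}\{Y_i(1)-U_i^\top\gamma\mid B_i\}}{\pi}+\frac{E\operatorname{var}\{Y_i(0)-U_i^\top\gamma\mid B_i\}}{1-\pi}+\operatorname{var}\big[E\{Y_i(1)-Y_i(0)\mid B_i\}\big].
$$

This is minimized at $\gamma=(1-\pi)\gamma(1)+\pi\gamma(0)$, where $\gamma(a)$ is the population slope of $Y_i(a)$ on $U_i$ after centering within strata. The resulting expression is the definition of $\sigma_\dagger^2$ in FML. For the stratum-specific version, minimize separately in each stratum. $\square$

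### A.3 Proof of Theorem 1

For integers $j\ge0$, let $t_j=\log(1/\delta)+2j$ and $s_j=t_j+C_0d\log(d+t_j+2)$. Then $s=s_j$ on the event $\lceil I_n\rceil=j$.

Since $s_j\le(1+C_0)(d+t_j+2)^2$, the prefactor in Lemma 4 satisfies

$$
\log(Cds_j)^{Cd}\le C\big[3+\log\{C(1+C_0)\}\big]\,d\log(d+t_j+2).
$$

Choose $C_0$ so that $C[3+\log\{C(1+C_0)\}]+1\le C_0$. The bound in Lemma 4 is then at most $\frac12\delta\exp(-j)$.

Fix $\varsigma>0$ with $\varsigma^2\ge\nu\sigma^2$, and sum over those $j$ with $n>\chi s_j$. With probability at least $1-\delta$, either $n\le\chi s$ or $(\tau,\beta_*,\varsigma)$ is plausible. In the first case there is nothing to prove.

In the second case, every point of $J$ lies within $\sqrt2R\varsigma$ of $\tau$. Taking $\varsigma=\sqrt\nu\,\sigma$ proves (i); if $\sigma=0$, let $\varsigma\downarrow0$. Taking $\varsigma=\bar\varsigma$ shows that every point of $J(\bar\sigma)$ lies within $R\bar\varsigma$ of $\tau$, which proves (ii). $\square$

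### A.4 Proof of Theorem 2

In this proof, constants may depend on the fixed law. Assumption 4 and (2) give $q_{[k]}-\pi=O_p(n^{-1/2})$ and $I_n=O_p(1)$. Hence $s/n=o_p(1)$.

*Step 1: expansions.* Put $e_i^*=Z_ir_i(A_i)$ and $\tilde\tau=\tau+n^{-1}\sum_ie_i^*$. The normal equations for (3) are

$$
E\big[\{r_i(1)/\pi+r_i(0)/(1-\pi)\}x_i\big]=0. \tag{A.6}
$$

Let $\bar r_{[k]a}$ be the mean of $r_i(a)$ in arm $a$ of stratum $k$. The ToM estimator is a stratified difference in means of covariate-adjusted outcomes. Its slopes are consistent, and the within-stratum differences of covariate means are $O_p(n^{-1/2})$. Therefore, as shown in Supplement B of FML,

$$
\hat\tau_{\mathrm T}=\tau+\sum_k\frac{n_{[k]}}n(\bar r_{[k]1}-\bar r_{[k]0})+o_p(n^{-1/2}).
$$

The difference between $\tilde\tau$ and the first two terms on the right is

$$
\sum_k\frac{n_{[k]}}n(\pi_{n[k]}-q_{[k]})\Big(\frac{\bar r_{[k]1}}{q_{[k]}}+\frac{\bar r_{[k]0}}{1-q_{[k]}}\Big).
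$$

By (A.6) for the stratum indicators, the last factor is $o_p(1)$. Thus $\hat\tau_{\mathrm T}=\tilde\tau+o_p(n^{-1/2})$.

Let $\zeta_i=(e_i^*,1,Z_ix_i^\top)^\top$. The law of large numbers within each stratum and arm, together with (A.6), gives

$$
\frac1n\sum_i\zeta_i\zeta_i^\top\xrightarrow{P}\Sigma=\operatorname{diag}\Big\{\sigma^2,\ 1,\ \frac{E(x_ix_i^\top)}{\pi(1-\pi)}\Big\}, \tag{A.7}
$$

which is positive definite. The norms $\|\zeta_i\|$ are dominated by i.i.d. square-integrable variables. Hence, for every fixed $C$,

$$
\frac1n\sum_i\|\zeta_i\|^2\min\big(C\sqrt{s/n}\,\|\zeta_i\|,1\big)=o_p(1). \tag{A.8}
$$

All remainders below are controlled by (A.7) and (A.8), so they are uniform over candidates.

*Step 2: localization.* By (A.2), the residuals of any candidate are $e_i=\zeta_i^\top\xi$, where $\xi=(1,\tau-\mu,\gamma^\top)^\top$ for some $\gamma$.

Uniformly over vectors $y$ with $y^\top\Sigma y=6s/n$, (A.7) and (A.8) give

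$$
\sum_i\min\{(\zeta_i^\top y)^2,1\}=6s+o_p(s).
$$

The left side is nondecreasing along rays. With probability tending to one, every candidate satisfying (4) therefore has

$$
\Lambda^2\xi^\top\Sigma\xi\le6s/n,\qquad\text{and in particular}\qquad\varsigma\ge\sigma/\sqrt3 . \tag{A.9}
$$

*Step 3: plausible effects are close to $\tilde\tau$.* For a plausible candidate and either sign, take

$$
\lambda=\sqrt{s/n}\,/\varsigma,\qquad h_i=\pm\lambda x_i^\top\gamma .
$$

By (A.7) and (A.9), $\sum_ih_i^2\le\{3+o_p(1)\}s$, so $h\in\mathcal H$ with probability tending to one. Put

$$
y_i=Z_ih_i,\qquad w_i=-\varepsilon\pm\lambda(e_i^*+\tau-\mu).
$$

Then $m_0\pm\lambda e_i=m+y_i+w_i$ and $|w_i|+|y_i|\le C\sqrt{s/n}\,\|\zeta_i\|$.

The logarithm of the $i$th factor in (5) is a bounded function of $(w_i,y_i)$. Near the origin it equals $\log(1+2mw_i+2y_iw_i+w_i^2)$. It therefore differs from

$$
2mw_i+2y_iw_i+(1-2m^2)w_i^2
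$$

by at most $C(w_i^2+y_i^2)\min(|w_i|+|y_i|,1)$. By (A.8), these errors sum to $o_p(s)$.

We have $2m\sum_iw_i=-2s\pm2mn\lambda(\tilde\tau-\mu)$. By (A.7),

$$
\sum_iy_iw_i=o_p(s),\qquad\sum_iw_i^2\ge s\sigma^2/\varsigma^2-o_p(s).
$$

By (A.1), the logarithm of the right side of (5) is at most $n\varepsilon^2=o_p(s)$. Using both signs, we obtain

$$
|\tilde\tau-\mu|\le\varsigma\sqrt{\frac{\chi s}{n}}\Big\{1-\frac{(1-2m^2)\sigma^2}{2\varsigma^2}+o_p(1)\Big\}.
$$

Since $s\ge1$ and $\varsigma\ge\sigma/\sqrt3$, the same bound holds with $\hat\tau_{\mathrm T}$ in place of $\tilde\tau$.

Now $R\ge\sqrt{\chi s/n}$ and $1-2m^2\ge3-2\sqrt2>0$. With probability tending to one, the bound is below $\sqrt2R\varsigma$ for all plausible candidates. It is also below $R\bar\varsigma$ for those with $\varsigma=\bar\varsigma$, because $\bar\varsigma$ is bounded. On this event $\hat\tau_{\mathrm T}$ belongs to both $J$ and $J(\bar\sigma)$.

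The remaining statements follow from Proposition 1 and the theorems in Sections 4.3 and 4.4 of FML. These give $\sqrt n(\hat\tau_{\mathrm T}-\tau)\xrightarrow{d}N(0,\sigma^2)$ and the convergence in probability of the plug-in variance estimator to $\sigma^2$. $\square$

### A.5 Proof of Theorem 3

Put $V_i=(1-\pi)Y_i(1)+\pi Y_i(0)$. Expanding the squares in (3) gives

$$
\sigma^2=\operatorname{var}\{Y_i(1)-Y_i(0)\}+\frac{\min_\beta E(V_i-x_i^\top\beta)^2}{\pi(1-\pi)} . \tag{A.10}
$$

In both constructions, the outcomes, covariates and missing indicators are independent of $B_i$. By Assumption 2, they are then independent of $(A^{(n)},B^{(n)})$.

We use the two-point inequality. If two laws $Q_\pm$ of the observed data have effects $\pm\tau_0$, then

$$
Q_+(|\hat\tau-\tau_0|\ge\tau_0)+Q_-(|\hat\tau+\tau_0|\ge\tau_0)\ge\int\min(dQ_+,dQ_-). \tag{A.11}
$$

(i) By exchanging the arms, assume that $\pi\le1/2$. Put

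$$
\rho=\sqrt{1-\pi},\qquad b=\frac{1-\rho}{\rho}\in(0,1),\qquad\theta=\frac{(1-\epsilon)L_n}{n\pi(1-b)}\to0 .
$$

Let the covariates be standard normal and independent of everything else. Only the first can be missing, and $M_{i1}$ is Bernoulli$(\theta)$. Set

$$
Y_i(0)=0,\qquad Y_i(1)=yM_{i1}\xi_i,
$$

where $\xi_i\in\{-1,1\}$ is independent of $M_{i1}$ and has mean $\pm\sqrt{1-b^2}$ under the two laws. Choose $y>0$ by

$$
\theta y^2\{\pi+(1-\pi)b^2\}/\pi=\bar\sigma^2 .
$$

The conditional mean $E(V_i\mid M_{i1})$ lies in the span of $x_i$. By (A.10), $\sigma^2\le\theta y^2+(1-\pi)\theta y^2b^2/\pi=\bar\sigma^2$, so both laws belong to $\mathcal P(\bar\sigma)$.

Their effects are $\pm\tau_0$, with $\tau_0=\theta y\sqrt{1-b^2}$. Since $1+b=1/\rho$ and $\pi+(1-\pi)b^2=2(1-\rho)$,

$$
\tau_0^2=\bar\sigma^2\,\frac{(1-\epsilon)L_n}{n}\cdot\frac{1+b}{\pi+(1-\pi)b^2}=\bar\sigma^2\,\frac{(1-\epsilon)\chi(\pi)L_n}{n}.
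$$

Condition on $(A^{(n)},B^{(n)})$. A control unit has the same law under both hypotheses. For a treated unit, the Hellinger affinity between the two laws is $1-\theta(1-b)$.

We tilt as in Chernoff (1952). Let $Q_0$ be the probability measure proportional to the geometric mean of the two conditional laws, and let $S$ be their log-likelihood ratio. The conditional overlap equals

$$
\{1-\theta(1-b)\}^{n_1}E_{Q_0}\exp(-|S|/2).
$$

Under $Q_0$, $S$ is a sum of $n_1$ independent, symmetric and bounded terms, each nonzero with probability at most $\theta$. Hence $E_{Q_0}|S|\le C\sqrt{n\theta}\le C\sqrt{L_n}$.

There is an event of probability tending to one on which $n_1/n\le\pi+o(1)$. On it, Jensen's inequality shows that the conditional overlap is at least $\exp[-\{1-\epsilon+o(1)\}L_n]$. The right side of (A.11) therefore exceeds $2\delta_n$ for large $n$, which proves (i).

(ii) Put $\theta=p/(2n)$ and $y=\bar\sigma/\sqrt\theta$. Let $X_i$ be standard normal in $\mathbb R^p$, and let $O_i$ be an independent Bernoulli$(\theta)$ variable. All covariates are observed if $O_i=1$, and all are missing otherwise. For $\gamma\in\mathbb R^p$, set

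$$
Y_i(a)=O_i(X_i^\top\gamma\pm ay).
$$

Then $V_i$ lies in the span of $x_i$, and (A.10) gives $\sigma^2\le\theta y^2=\bar\sigma^2$. The effects are $\pm\bar\sigma\sqrt\theta$ for every $\gamma$.

Let $Q_\pm$ be the mixtures of the data laws when the coordinates of $\gamma$ are independent $N(0,T^2)$. By Markov's inequality, $\sum_iO_i\le p$ with probability at least $1/2$. On this event, the matrix $X_O$ of observed covariate rows has full row rank almost surely.

Let $A_O$ be the assignments of these units. Given all the other observed data, their outcomes have law $N(\pm yA_O,\,T^2X_OX_O^\top)$. The total variation distance between these two normal laws tends to zero as $T\to\infty$. By Fatou's lemma,

$$
\liminf_{T\to\infty}\int\min(dQ_+,dQ_-)\ge1/2 .
$$

An error probability under a mixture is at most the supremum over $\mathcal P(\bar\sigma)$, so (A.11) proves (ii). $\square$

### A.6 Proof of Corollary 1

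Apply Theorem 1(ii) with $\delta=\delta_n/2$. The condition $d\log(2d)=o(L_n)$ implies $L_n\to\infty$ and $d\log(d+L_n+2)=o(L_n)$. On the event $I_n\le j_n$, we therefore have $s\le\{1+o(1)\}L_n=o(n)$. Since $\nu\to1$ and $\chi\to\chi(\pi_*)$, the upper bound follows.

By the Pinsker and Cauchy–Schwarz inequalities,

$$
|n_1/n-\pi|\le\eta+\{I_n/(2n)\}^{1/2}\xrightarrow{P}0 .
$$

Theorem 3(i) now gives the lower bound, on letting $\epsilon\downarrow0$. $\square$
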